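# A Computational Threshold for Random Projection in Non-stationary Linear Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual bandit policies use random projection to save computation when contexts are long and arms are many. We ask how far the contexts can be projected before the projection itself makes learning computationally hard. Suppose there are $A$ arms, and an average regret of $\epsilon$ must be reached within a horizon linear in $A$. With unlimited computation, about $\epsilon^{-2}$ projected coordinates suffice, whereas known polynomial-time guarantees need more than $A$. We place the threshold at $\epsilon^{-4}$. We give a polynomial-time policy that sees only $d$ Gaussian projections of each context and has dynamic regret $\tilde O(Td^{-1/4}+(A(1+B))^{1/4}T^{3/4})$ under variation budget $B$. We then show that any polynomial improvement of $d^{-1/4}$ at such horizons would solve a detection problem on which all low-degree polynomials fail. The hard instances are stationary and exactly linear, and they are compressed by only a constant factor.

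## I. Introduction

A large recommender system chooses among many items, each described by a long feature vector. Multiplying every vector by one random matrix is an attractive way to shrink this problem. The matrix needs no training, and by the Johnson–Lindenstrauss lemma, $d$ rows preserve inner products up to about $d^{-1/2}$. Ghoorchian, Kortukov and Maghsudi [1] combine this idea with discounted Thompson sampling. Their player sees only the projected contexts, and they treat $d$ as a dial that exchanges regret for running time.

In that picture, a smaller $d$ always means less computation. However, projection also destroys exact linearity, which is what made the problem tractable. A rare good arm can remain well separated from the others while the direction that separates it becomes hard to find. This suggests the question:

*How many random projections keep a linear bandit with many arms learnable in polynomial time?*

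We show that the answer is the square of the Johnson–Lindenstrauss dimension. With $\tilde O(\epsilon^{-4})$ projections, a polynomial-time policy reaches average regret $\epsilon$ in $\tilde O(A\epsilon^{-4})$ rounds. Up to logarithms, that horizon is necessary even without projection. With $\epsilon^{-s}$ projections, $2<s<4$, a low-degree obstruction persists for $A^{2/(s-2)-o(1)}$ rounds, which is superlinear in $A$.

The rest of this section gives the model and earlier work. Section II describes the policy, Section III states the two theorems, and Section IV compares the resulting trade-offs. Section V concludes. All proofs are in the Appendix.

### A. Problem Setting and Notations

The arms form the set $\mathcal A=\{1,\dots,A\}$. An *instance* consists of contexts $x_{a,t}$ and parameters $\theta_t$, $t\le T$, in the unit ball of $\mathbb R^n$, with
$$\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le B .$$
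It is *stationary* if $\theta_t$ is constant. After the instance is fixed, $P\in\mathbb R^{d\times n}$ is drawn with independent $\mathcal N(0,1/d)$ entries. The player knows $P$, $T$ and $B$.

In round $t$, the player sees $z_{a,t}=Px_{a,t}$ for every arm, plays $a_t$, and receives $\mu_{a_t,t}+\eta_t$, where $\mu_{a,t}=x_{a,t}^\top\theta_t$. The noises are centered and 1-subGaussian. They are independent of each other, of $P$, and of the player's random draws. The dynamic regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_a\mu_{a,t}-\mu_{a_t,t}\Big).$$
Expectations include the draw of $P$. We write $u_+=\max\{u,0\}$ and $L=16\log(2ATd)$. The symbol $\tilde O$ hides powers of $L$, and $C$ denotes absolute constants.

### B. Related Works

Random projection was combined with upper confidence bounds in [2] and with Thompson sampling in [1]. For stationary instances, Theorem 1 of [1] displays the bound $O\big(T(e^{-d\varepsilon^2}+\varepsilon(1+\sqrt{d\log (A)/T}))\big)$. That would make our question moot, but it cannot hold as stated. Let $n=A=4T$, let the contexts be the standard basis, and let $\theta$ be a random basis vector. Any policy misses the good arm throughout with probability at least $3/4$, while $d=\lceil\sqrt T\rceil$ and $\varepsilon=T^{-1/8}$ make the bound $o(T)$. This example also underlies the lower bound in [3].

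A projected bandit is a misspecified linear bandit with error $\varepsilon=\tilde O(d^{-1/2})$. Efficient policies for that problem pay $\varepsilon\sqrt A\,T$ [4] or $\varepsilon\sqrt d\,T$ [3], [5]. Both terms are trivial here when $d\le A$, and we know of no published polynomial-time guarantee that is nontrivial in that range for arbitrary contexts. Disagreement-based regression [6] avoids this amplification, but its authors leave the computational question open. The estimator in [7] reduces amplification by using additional features.

Deterministic sketches [8], [9] and recent dynamic regret bounds [10] read the full contexts and depend on $n$ or on a spectral tail. With full contexts and unrestricted $n$, Abe and Long [11] prove a regret lower bound of order $A^{1/4}T^{3/4}$.

Our policy borrows independent elimination levels from [12], exploration in inverse proportion to the gap from [11], and dyadic time features from [13]. Its estimator is related to primal–dual methods with noisy inner products [14], and Lemma 3 is a Halász–Montgomery argument [15]. The new step is to decorrelate residuals in the unobserved original space by using each row of $P$ only once.

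Our lower bound uses the moment matching of [16] and the low-degree method [17], in the form applied to non-Gaussian component analysis in [18]. The new difficulty is that the instance cannot choose the misspecification, because it is exactly linear and independent of $P$. Lemma 5 overcomes this.

## II. Decision-Making Strategy

We predict a mean reward by a linear combination of past rewards. The bias of the prediction is the inner product of the parameter with a *residual*, which is the context minus the same combination of past contexts. If the pairwise inner products of the residuals are at most about $\epsilon^2$, then few residuals can have bias much above $\epsilon$. Since $d$ rows measure inner products to accuracy $d^{-1/2}$, one may hope for $\epsilon=d^{-1/4}$.

The obstacle is that $P$ does not preserve the geometry of residuals that were fitted using $P$. We therefore adjust the residuals in small steps and measure them with a fresh row at each step.

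**Parameters.** Let $\epsilon_0=d^{-1/4}+(A(1+B)/T)^{1/4}$. If $\epsilon_0>1/4$ or $d<10^4L^5$, our bound is trivial and the player may act arbitrarily. Otherwise, set
$$K=\lfloor\log_2(1/\epsilon_0)\rfloor,\qquad \epsilon_\ell=2^{-\ell},\qquad \epsilon=\epsilon_K,\qquad m=\lfloor d/K\rfloor,$$
$$\sigma=\frac{\sqrt L}{\epsilon},\qquad \delta=\frac1{100L\sqrt m},\qquad H=\Big\lceil\frac T{1+B}\Big\rceil .$$
Let $\psi$ be the even function with $\psi(0)=1/T$ and $\psi''(y)=\min\{1,\cosh(y)/T\}$.

**Time features.** The policy restarts every $H$ rounds. Number the rounds of a block from $0$, let $R=\lceil\log_2H\rceil$, and consider the dyadic subintervals of $\{0,\dots,2^R-1\}$ that meet the block. The unit vector $\omega(t)$, indexed by these intervals, equals $(R+1)^{-1/2}$ on those containing $t$ and zero elsewhere. A *query* $o=(a,t)$ has lifted context $X_o=x_{a,t}\omega(t)^\top$.

**The sweep.** There are $K$ levels. Each owns $m$ rows $g_1,\dots,g_m$ of $\sqrt d\,P$, disjoint from those of the other levels. Each also keeps a list of earlier queries $j=1,2,\dots$ with their rewards $r_j$.

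For a new query $o$, a level builds vectors $c_{o,h}\in\mathbb R^H$ supported on its current list. They define the residuals
$$w_{o,h}=\Big(X_o-\sum_jc_{o,h}[j]X_j,\ -\sigma c_{o,h}\Big),\qquad \tilde w_{j,h}=w_{j,h}+(0,\sigma e_j),$$
where $e_j$ is a standard basis vector. The second component accounts for reward noise. Pairs carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and its one-row estimate
$$\langle (V,u),(V',u')\rangle_h=\langle V^\top g_h,V'^\top g_h\rangle+\langle u,u'\rangle .$$
The player can evaluate the estimate, since $X_o^\top g_h$ is $\omega(t)$ times a coordinate of $\sqrt d\,z_{a,t}$.

Start from $c_{o,1}=y_{o,1}=0$. For $h=1,\dots,m$ and each $j$ in the list, compute
$$
\begin{aligned}
q_{o,h}[j]&=\sigma^{-2}\psi'(y_{o,h}[j]),\\
c_{o,h+1}&=c_{o,h}+\delta\sum_jq_{o,h}[j]\,(e_j-c_{j,h}),\\
y_{o,h+1}[j]&=y_{o,h}[j]+\delta\langle w_{o,h},\tilde w_{j,h}\rangle_h .
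\end{aligned}\tag{1}
$$
The prediction is $\hat\mu_o=\sum_j\bar c_o[j]r_j$, where $\bar c_o=\frac1m\sum_{h=1}^mc_{o,h}$.

**Algorithm 1: Sweep-RP.** Empty all lists at the start of each block. In round $t$:

1. Set $\mathcal A_{1,t}=\mathcal A$.
2. For $\ell=1,\dots,K$, run the sweep of level $\ell$ on each arm of $\mathcal A_{\ell,t}$. Let $\mathcal A_{\ell+1,t}$ contain those whose prediction is within $4\epsilon_\ell$ of the largest.
3. Draw $\ell_t=\ell$ with probability $p_\ell=2^\ell/(2^{K+1}-2)$. Play a uniformly random arm of $\mathcal A_{\ell_t,t}$.
4. Append the played query, its reward and its vectors $c_{o,h}$ to the list of level $\ell_t$ only.

One step of (1) costs $O(H^2)$ arithmetic operations, so one round costs $O(AdH^2)$.

## III. Theoretical Analysis

The first theorem bounds the regret of Algorithm 1.

**Theorem 1.** *For every $n$ and every instance, Sweep-RP satisfies*
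$$\mathbb E[\mathcal R(T)]\le CL^4\Big(Td^{-1/4}+\big(A(1+B)\big)^{1/4}T^{3/4}\Big).$$

*Proof.* See Appendix VI-C1. ∎

The projection term depends on $A$ only through logarithms. For $B=0$, the other term matches the lower bound of [11] up to logarithms.

The second theorem concerns the exponent of $d$. A *table* $\mathcal D=(z_{a,t},r_{a,t})_{a,t}$ lists the projected contexts and noisy rewards of all arms in all rounds. Any policy can be run on a table by revealing only the rewards of the arms it plays.

**Theorem 2.** *Fix an integer $k\ge2$ and constants*
$$\tfrac14<\alpha<\tfrac12,\qquad 1<\beta<\frac{2\alpha}{1-2\alpha},\qquad 0<\gamma<1-(1+\beta)(1-2\alpha).$$
*Let $d\to\infty$, with $n\ge20d$, $A=\lceil(10d^{1/2-\alpha}\log^2d)^k\rceil$ and $d\le T\le A^\beta$. There are two laws $\mathbb P_0,\mathbb P_1$ for $(P,Y,\mathcal D)$, where $Y$ is side information, that agree on $(P,Y)$ and have the following properties.*

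*(i) Suppose a policy has $\mathbb E[\mathcal R(T)]\le d^{-\alpha}T$ on every stationary instance with standard Gaussian noise. Then running it on $\mathcal D$ and thresholding its total reward identifies the law with probability $1-o(1)$.*

*(ii) With probability $1-o(1)$ over $(P,Y)$, uniformly over polynomials $f$ in $\mathcal D$ of degree at most $d^\gamma$,*
$$\big|\mathbb E_1[f\mid P,Y]-\mathbb E_0[f\mid P,Y]\big|\le o(1)\sqrt{\operatorname{Var}_0[f\mid P,Y]}.$$

*Proof.* See Appendix VI-C2. ∎

By taking $k$ large, we can make $A^\beta$ exceed $A$ times any given power of $d$. Hence no horizon of the form $A\cdot\mathrm{poly}(d)$ escapes the obstruction once $\alpha>1/4$.

Theorem 2 is unconditional, but it concerns a restricted model of computation. A bound like (ii) is the standard evidence that a detection problem has no polynomial-time solution [17]. It is not a proof of this, and general conjectures converting one into the other have counterexamples [19].

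## IV. Trade-off Analysis

We report no experiments and compare guarantees instead. Table I lists resources for reaching average regret $\epsilon$ on stationary instances, omitting logarithms.

**Table I. Dimension and horizon for average regret $\epsilon$.**

| Method | Computation | Dimension $d$ | Horizon $T$ |
|---|---|---|---|
| EXP4 [20] on a net | exponential in $d$ | $\epsilon^{-2}$ | $A\epsilon^{-4}$ |
| SquareCB [4] | polynomial | $A\epsilon^{-2}$ | $A^2\epsilon^{-4}$ |
| Theorem 1 | polynomial | $\epsilon^{-4}$ | $A\epsilon^{-4}$ |
| Theorem 2 | low-degree tests | $\epsilon^{-s}$, $2<s<4$ | at least $A^{2/(s-2)-o(1)}$ |

The first row is standard. A $d^{-1/2}$-net of the ball of radius 2 in $\mathbb R^d$ has $e^{\tilde O(d)}$ points. The greedy rule of the point nearest $P\theta$ loses $\tilde O(d^{-1/2})$ per round, and EXP4 competes with that rule at a cost of $\tilde O(\sqrt{AdT})$.

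For large $k$, the instances of Theorem 2 are therefore statistically learnable well inside the hard range. With $n=20d$, they are also easy before projection, since ordinary linear bandit policies have regret $\tilde O(\sqrt{dT})$ there [12]. The obstruction is created by the projection.

## V. Conclusion

For horizons linear in the number of arms, $\tilde O(\epsilon^{-4})$ random projections suffice for polynomial-time learning, including under drift. The exponent 4 is optimal in the low-degree sense of Theorem 2, although the exponent 2 suffices statistically.

Sweep-RP stores its history and needs a bound on the variation, so we do not offer it as a practical speed-up. Two questions remain open: hardness under a standard complexity assumption, and the exact efficient horizon for $2<s<4$.

## VI. Appendix

### A. Notations

**For Theorem 1.** We assume $\epsilon_0\le1/4$ and $d\ge10^4L^5$, since otherwise $\mathcal R(T)\le2T$ proves the theorem. Put $\lambda=100L^2/\sqrt m$. Then
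$$K\le L/2,\qquad m\ge d/L\ge10^4L^4,\qquad \lambda\le1\le\sigma,\qquad \delta\sigma\le1/100 .$$

Fix a block, and let $B'$ be the variation inside it. Define a matrix $\Theta$ with one column per dyadic interval. The root has column $\sqrt{R+1}\,\theta_0$. An interval $I$ with parent $I'$ has column $\sqrt{R+1}\,(\theta_{\min I}-\theta_{\min I'})$. By telescoping, $\Theta\omega(t)=\theta_t$.

Below the root, only right children have nonzero columns. Each difference has norm at most 2, and at most the variation inside the parent. Therefore
$$\mu_o=\langle\Theta,X_o\rangle,\qquad \|\Theta\|_F^2\le(R+1)(1+2RB')\le L^2(1+B').\tag{2}$$
The *bias* of a query at a given level is $b_o=\mu_o-\sum_j\bar c_o[j]\mu_j$.

**For Theorem 2.** Let $\phi$ be the standard normal density and $\mathsf H_j$ its orthonormal Hermite polynomials. Set
$$M=d^{1/2-\alpha}\log^2d,\qquad J=2\lceil\tfrac12\log_2d\rceil+1,\qquad \kappa=\frac1{480\sqrt{dJ}} .$$
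Let $\mathbf 1\in\mathbb R^J$ be the all-ones vector, and let $\mathsf D\xi=(\xi_1-\xi_2,\dots,\xi_{J-1}-\xi_J,\xi_J)$.

Draw a standard Gaussian matrix $U\in\mathbb R^{n\times(4d+J)}$ independently of $P$. Independently for each $(a,t)$, draw
$$\zeta\sim\mathcal N(0,I_{4d}),\qquad \xi^\perp\sim\mathcal N(0,I_J-\mathbf 1\mathbf 1^\top/J),$$
and a scalar $s$. Under $\mathbb P_0$, $s$ is standard normal. Under $\mathbb P_1$, it has the law $\nu$ of Lemma 4. Put $\xi=\xi^\perp+s\mathbf 1/\sqrt J$ and $\tilde x=(\zeta,\mathsf D\xi/12)$, and define
$$x_{a,t}=\frac{U\tilde x}{10\sqrt{nd}},\qquad \theta=\frac{\sqrt n}{4\sqrt J}\,U(U^\top U)^{-1}\binom{0}{\mathbf 1}.\tag{3}$$
The coordinates of $\mathsf D\xi$ sum to $\xi_1$, so $\mu_{a,t}=\kappa\xi_1$. The reward $r_{a,t}$ adds independent standard normal noise.

The matrix $(PP^\top)^{-1/2}P$ has orthonormal rows. Hence $G=(PP^\top)^{-1/2}PU$ is standard Gaussian and independent of $P$. Given $P$, the vector $z_{a,t}$ is a known invertible linear image of $G\tilde x$. Write $G=[G_0,F]$, where $F$ has columns $f_1,\dots,f_J$, and set
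$$S=\mathsf D\mathsf D^\top/144,\qquad W=G_0G_0^\top,\qquad Z=W+FSF^\top,\qquad Y=(Z,f_1).$$
The matrix $S$ is positive definite and tridiagonal, with absolute row sums at most $1/36$.

The chain of differences has one purpose. The covariance of context and reward points along $f_1$, whereas good arms are displaced along $f_J$, at the other end of the chain.

### B. Auxiliary Results

**Lemma 1.** *The following standard facts hold.*

*(a) For a standard Gaussian vector $g$, $\mathbb E\exp\big(\|V^\top g\|^2/(4\|V\|_F^2)\big)\le\sqrt2$. If $V$ is square and $|t|\le1/(4\|V\|_F)$, then $\mathbb E\exp\big(t(g^\top Vg-\operatorname{tr}V)\big)\le\exp(2t^2\|V\|_F^2)$.*

*(b) [21] For $p\ge p'$, the singular values of a $p\times p'$ standard Gaussian matrix lie within $\sqrt{p'}+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.*

*(c) [22] The density of $W$ is proportional to $\det(W)^{(3d-1)/2}e^{-\operatorname{tr}W/2}$ on $W\succ0$. For an independent standard Gaussian $g$, $g^\top W^{-1}g$ is distributed as a ratio of independent $\chi^2_d$ and $\chi^2_{3d+1}$ variables.*

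*(d) [23] Suppose a random vector has density proportional to $e^{-\Psi}$, where $\Psi-\|\cdot\|^2/4$ is convex and may take the value $+\infty$. Then every unit linear functional deviates from its mean by more than $t$ with probability at most $2e^{-t^2/4}$.*

*(e) (Mehler's formula.) For $0\le t<1$, $\sum_j\mathsf H_j(x)^2t^j=(1-t^2)^{-1/2}e^{tx^2/(1+t)}$.*

Part (a) follows by diagonalization from the moment generating function of $\chi_1^2$.

### C. Main Results

Lemmas 2 and 3 analyze the sweep for one level and one block. Lemmas 4 and 5 analyze the hard instances.

**Lemma 2.** *Suppose the sequence of listed queries is deterministic. With probability at least $1-1/T$ over $g_1,\dots,g_m$, the following holds for every query $o$. We have $\|w_{o,h}\|\le2$ for all $h$, and every set $\mathcal S$ of list entries preceding $o$ satisfies*
$$\sum_{j\in\mathcal S}\Big|\frac1m\sum_{h=1}^m\langle w_{o,h},\tilde w_{j,h}\rangle\Big|\le\lambda\big(|\mathcal S|+\sigma\sqrt{|\mathcal S|}\big).\tag{4}$$

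*Proof.* For $|y|\le\operatorname{arccosh}T$, we have $\psi(y)=\cosh(y)/T$. At distance $t$ beyond this interval, $\psi=1+t\sqrt{1-T^{-2}}+t^2/2$. These formulas give
$$|\psi'|\le\psi,\qquad (\psi')^2\le2\psi,\qquad \psi''\le\min\{1,\psi\},\qquad \psi(y)\ge\tfrac12(|y|-\log2T)_+^2.\tag{5}$$
Define the energy
$$\Phi_{o,h}=\tfrac12\|w_{o,h}\|^2+\sigma^{-2}\sum_j\psi(y_{o,h}[j]).$$
The list has at most $T$ entries, so $\Phi_{o,1}\le3/2$. Let $h^*$ be the first step at which some query has energy above 2. The quantities $w_{o,h}$, $q_{o,h}$ and $\Phi_{o,h}$ depend only on $g_1,\dots,g_{h-1}$. So does the event $\{h<h^*\}$.

For $h<h^*$, (5) gives $\|w_{o,h}\|\le2$, $\|q_{o,h}\|_1\le2$ and $\sigma\|q_{o,h}\|\le2$. Consequently,
$$\Big\|\sum_jq_{o,h}[j]w_{j,h}\Big\|\le4,\qquad\Big\|\sum_jq_{o,h}[j]\tilde w_{j,h}\Big\|\le6.\tag{6}$$

*Measurement errors.* Let
$$N_{o,h}[j]=\langle w_{o,h},\tilde w_{j,h}\rangle_h-\langle w_{o,h},\tilde w_{j,h}\rangle .$$
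The second components cancel in this difference. For $h<h^*$, both $N_{o,h}[j]$ and $\langle q_{o,h},N_{o,h}\rangle$ are centered quadratic forms in $g_h$. Their matrices are predictable and, by (6), have Frobenius norm at most 8.

Apply Lemma 1(a) and the maximal inequality for nonnegative supermartingales. For $u\le8m$, the stopped partial sums of any one of these sequences exceed $u$ in absolute value with probability at most $2e^{-u^2/(512m)}$. We take $u=1/(4\delta)$, for which this is at most $2e^{-L^2}$.

Lemma 1(a) also gives $\langle w_{o,h},w_{o,h}\rangle_h\le L\|w_{o,h}\|^2$, except with probability $\sqrt2e^{-L/4}$. The total failure probability is at most
$$2AT(T+1)e^{-L^2}+\sqrt2\,ATm\,e^{-L/4}\le1/T .$$
Assume from now on that no failure occurs.

*The energy stays bounded.* Fix $o$ and $h<h^*$, and drop these indices. The increment of $y[j]$ is
$$u_j=\delta\langle w,w_j\rangle_h-\delta\sigma^2c[j],\qquad\text{so}\qquad |u_j|\le4\delta L+\delta\sigma^2|c[j]|\le1 ,$$
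where we used $\sigma\|c\|\le2$. By (5), $\psi''\le\min\{1,e\,\psi(y[j])\}$ within distance 1 of $y[j]$. Taylor's formula then bounds the increase of the second term of $\Phi$ by
$$\sum_jq[j]u_j+\sigma^{-2}\sum_j\big(16e\,\delta^2L^2\psi(y[j])+\delta^2\sigma^4c[j]^2\big)\le\sum_jq[j]u_j+32e\,\delta^2L^2+4\delta^2 .$$
By (1), the next residual is $w-\delta\sum_jq[j]\tilde w_j$. By (6), the first term of $\Phi$ therefore increases by at most $-\delta\sum_jq[j]\langle w,\tilde w_j\rangle+18\delta^2$. Adding the two estimates gives
$$\Phi_{o,h+1}-\Phi_{o,h}\le\delta\langle q_{o,h},N_{o,h}\rangle+110\,\delta^2L^2 .$$
If $h^*\le m+1$, summing gives $\Phi_{o,h^*}\le3/2+1/4+0.011<2$ for every $o$, a contradiction. Thus all energies remain at most 2.

*The correlations are small.* At step $m+1$, (5) gives $\sum_j(|y_{o,m+1}[j]|-\log2T)_+^2\le4\sigma^2$. Moreover, $y_{o,m+1}[j]$ differs from $\delta\sum_h\langle w_{o,h},\tilde w_{j,h}\rangle$ by at most $1/4$. By Cauchy–Schwarz, the left side of (4) is at most $(L|\mathcal S|+2\sigma\sqrt{|\mathcal S|})/(\delta m)$. This proves (4). ∎

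**Lemma 3.** *On the event of Lemma 2, every query has $\|\bar c_o\|\le2/\sigma$. Moreover, for every $\tau>0$, the listed queries satisfy*
$$\sum_i\big(|b_i|-2\sqrt\lambda\,\|\Theta\|_F-\tau\big)_+\le\frac{9\sigma^2\|\Theta\|_F^2}{4\tau}.$$

*Proof.* The first claim follows from $\sigma\|c_{o,h}\|\le\|w_{o,h}\|$.

Let $\mathcal S$ be the set of entries with a positive summand, and put $s_i=\operatorname{sign}b_i$. Neither $w_{i,h}$ nor any $\tilde w_{j,h}$ with $j<i$ has a component along $(0,e_i)$. Hence
$$\|\tilde w_{i,h}\|^2\le4+\sigma^2,\qquad \langle\tilde w_{i,h},\tilde w_{j,h}\rangle=\langle w_{i,h},\tilde w_{j,h}\rangle\quad(j<i).$$
Expanding the square and using (4), we obtain
$$\frac1m\sum_h\Big\|\sum_{i\in\mathcal S}s_i\tilde w_{i,h}\Big\|^2\le5\sigma^2|\mathcal S|+2\lambda|\mathcal S|\big(|\mathcal S|+\sigma\sqrt{|\mathcal S|}\big)\le6\sigma^2|\mathcal S|+3\lambda|\mathcal S|^2 .$$
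By (2), $b_i=\frac1m\sum_h\langle(\Theta,0),\tilde w_{i,h}\rangle$. Cauchy–Schwarz now gives
$$\sum_{i\in\mathcal S}|b_i|\le\|\Theta\|_F\big(3\sigma\sqrt{|\mathcal S|}+2\sqrt\lambda\,|\mathcal S|\big).$$
The sum in the lemma is thus at most $3\sigma\|\Theta\|_F\sqrt{|\mathcal S|}-\tau|\mathcal S|$. Maximizing over $|\mathcal S|$ finishes the proof. ∎

**Lemma 4.** *Let $M\ge2$, $k\ge2$ and $A\ge(10M)^k$. There is a probability law $\nu$ consisting of an atom of mass $1/A$ at $M$ and a density bounded by $2\phi$, such that*
$$\chi(\rho):=\sum_{j\ge1}(\mathbb E_\nu\mathsf H_j)^2\rho^j\le3\rho^k\qquad\text{for }0\le\rho\le M^{-2}.$$

*Proof.* Following [16], let $\mathsf L_j$ be the Legendre polynomials and set
$$Q(s)=\frac{1_{[-1,1]}(s)}{\phi(s)}\sum_{j=0}^k\frac{2j+1}2\,\mathsf L_j(M)\mathsf L_j(s).$$
By orthogonality, $\int fQ\phi=f(M)$ for every polynomial $f$ of degree at most $k$. We have $|\mathsf L_j|\le1$ on $[-1,1]$ and $|\mathsf L_j(M)|\le(2M)^j$, so
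$$|Q|\le\tfrac12\sqrt{2\pi e}\,(k+1)^2(2M)^k\le(10M)^k\le A .$$
Let $\nu$ have density $(1-Q/A)\phi$ together with the stated atom. This is a probability law with the same first $k$ moments as $\phi$.

Thus $\mathbb E_\nu\mathsf H_j=0$ for $1\le j\le k$. For $j>k$, it equals $(\mathsf H_j(M)-\hat Q_j)/A$, where the Hermite coefficients of $Q$ satisfy $\sum_j\hat Q_j^2\le A^2$. Lemma 1(e) gives $\sum_j\mathsf H_j(M)^2M^{-2j}\le4$. Therefore
$$\chi(\rho)\le8A^{-2}(M^2\rho)^{k+1}+2\rho^{k+1}\le3\rho^k .\qquad∎$$

**Lemma 5.** *With probability $1-o(1)$ over $Y$, we have $Z\succeq dI/4$ and, for all unit vectors $u$ and all $D\ge1$,*
$$\mathbb E\big[|u^\top f_J|^D\mid Y\big]^{1/D}\le\log^2d+C\sqrt D .$$

*Proof.* Since $Z\succeq W$, Lemma 1(b) gives $Z\succeq dI/4$ with probability $1-o(1)$. We work on this $Y$-measurable event.

Put $d'=3d-1$. By Lemma 1(c), the conditional density of $(f_2,\dots,f_J)$ given $Y$ is proportional to $e^{-\Psi}$, where
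$$\Psi=\tfrac12\operatorname{tr}\big(F(I-S)F^\top\big)-\tfrac{d'}2\log\det(Z-FSF^\top)$$
on the convex set $FSF^\top\prec Z$, and $\Psi=\infty$ elsewhere. The map $F\mapsto Z-FSF^\top$ is concave in the semidefinite order, and $\log\det$ is concave and increasing. So the second term of $\Psi$ is convex. Since $\|S\|\le1/36$, Lemma 1(d) applies. It remains to prove that $\|\mathbb E[f_J\mid Y]\|\le\log^2d$ with probability $1-o(1)$.

Write $F^\top W^{-1}F=(d/d')I+\Xi$. From $Z=W+FSF^\top$ we obtain $W^{-1}F=Z^{-1}F(I+SF^\top W^{-1}F)$. Hence
$$\nabla_F\Psi=F-FS+d'W^{-1}FS=F-FS+d'Z^{-1}F\big(S+(d/d')S^2+S\Xi S\big).$$
The density is continuously differentiable and compactly supported. Integrating its gradient shows that columns $2,\dots,J$ of $\nabla_F\Psi$ have conditional mean zero.

Let $\bar f_j=\mathbb E[f_j\mid Y]$ and $\mathcal E=\mathbb E[\|F\|\,\|\Xi\|\mid Y]$, with operator norms. The entries of $S$ and $S^2$ vanish more than two places from the diagonal. Also, $\|d'Z^{-1}\|\le12$ and
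$$\tfrac1{36}+12\Big(\tfrac1{36}+\tfrac1{2\cdot36^2}\Big)<\tfrac12 .$$
It follows that, for $j\ge3$,
$$\|\bar f_j\|\le\tfrac12\max_{i\ge j-2}\|\bar f_i\|+\mathcal E .$$
Iterating $(J-1)/2\ge\frac12\log_2d$ times gives
$$\|\bar f_J\|\le d^{-1/2}\,\mathbb E[\|F\|\mid Y]+2\mathcal E.\tag{7}$$

We bound the unconditional mean of the right side. By Lemma 1(c), $g^\top W^{-1}g$ has mean $d/d'$ and variance $O(1/d)$. Apply this to $g=f_i$ and to $g=(f_i\pm f_j)/\sqrt2$. Every entry of $\Xi$ then has second moment $O(1/d)$, so $\mathbb E\|\Xi\|^2=O(J^2/d)$. Lemma 1(b) gives $\mathbb E\|F\|^2=O(d)$. The right side of (7) therefore has mean $O(J)=O(\log d)$, and Markov's inequality completes the proof. ∎

#### 1) Proof of Theorem 1

*Independence.* For every round, draw in advance the level $\ell_t$ and a random ordering of the arms. The player takes the first arm of $\mathcal A_{\ell_t,t}$ in that ordering.

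By induction on $\ell$, the sets $\mathcal A_{\ell,t}$ and the queries listed at level $\ell$ are determined by these draws, the rows of lower levels, and the noises in rounds with $\ell_t<\ell$. Condition on all of these. The list of level $\ell$ is then deterministic, while its own rows and noises remain independent with their original laws. Lemmas 2 and 3 therefore apply.

*Regret in one round.* Using the predictions of level $\ell$, define
$$E_{\ell,t}=\max_{a\in\mathcal A_{\ell,t}}\big(|\hat\mu_{a,t}-\mu_{a,t}|-2\epsilon_\ell\big)_+ .$$
If the best arm of $\mathcal A_{\ell,t}$ is eliminated, its prediction trails the largest by more than $4\epsilon_\ell$. The arm with the largest prediction then has a mean at most $2E_{\ell,t}$ lower. So the best available mean drops by at most $2E_{\ell,t}$ at this level.

Also, every arm of $\mathcal A_{\ell+1,t}$ is within $8\epsilon_\ell+2E_{\ell,t}$ of the best mean in $\mathcal A_{\ell,t}$. Since no gap exceeds 2, the regret in round $t$ is at most
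$$16\epsilon_{\ell_t}+2\sum_\ell\min\{1,E_{\ell,t}\}.\tag{8}$$
Because $\epsilon/2\le p_\ell\epsilon_\ell\le\epsilon$, the first term has mean at most $16K\epsilon$.

*One level in one block.* Put
$$v_{a,t}=\min\Big\{1,\big(|b_{a,t}|-2\sqrt\lambda\,\|\Theta\|_F-\epsilon_\ell\big)_+\Big\}.$$
The coefficients $\bar c_o$ do not depend on the noises of this level, and $\|\bar c_o\|\le2/\sigma$ on the event of Lemma 2. On that event, the noise in some prediction of round $t$ exceeds $\epsilon$ with probability at most $2Ae^{-L/8}\le1/T$. Hence
$$\mathbb E\min\{1,E_{\ell,t}\}\le\frac2T+2\sqrt\lambda\,\|\Theta\|_F+\mathbb E\sum_{a\in\mathcal A_{\ell,t}}v_{a,t}.\tag{9}$$

The values $v_{a,t}$ are determined by $P$ and the history before round $t$. Given these, each arm of $\mathcal A_{\ell,t}$ enters the list with probability at least $p_\ell/A$. Lemma 3 with $\tau=\epsilon_\ell$ therefore gives, over the block,
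$$\mathbb E\sum_t\sum_{a\in\mathcal A_{\ell,t}}v_{a,t}\le\frac A{p_\ell}\,\mathbb E\sum_{i\text{ listed}}v_i\le\frac A{p_\ell}\Big(\frac{9\sigma^2\|\Theta\|_F^2}{4\epsilon_\ell}+1\Big)\le\frac{5AL\|\Theta\|_F^2}{\epsilon^3}+\frac A\epsilon .\tag{10}$$
The added 1 covers the failure event of Lemma 2.

*Summation.* There are at most $2(1+B)$ blocks, and $H(1+B)\le2T$. By (2) and Cauchy–Schwarz, the sums over blocks satisfy
$$\sum\|\Theta\|_F^2\le3L^2(1+B),\qquad H\sum\|\Theta\|_F\le5LT .$$
Finally, $\sqrt\lambda\le10L^{5/4}d^{-1/4}$. Combining (8)–(10), we get
$$\mathbb E[\mathcal R(T)]\le CK\Big(\epsilon T+L^{9/4}d^{-1/4}T+\frac{L^3A(1+B)}{\epsilon^3}\Big).$$
Since $A(1+B)\le\epsilon^4T$ and $d^{-1/4}\le\epsilon\le2\epsilon_0$, this is at most $CL^4\epsilon_0T$. ∎

#### 2) Proof of Theorem 2

We use the laws defined in Appendix VI-A. Note that $AT$ is polynomial in $d$.

*Part (i).* By Lemma 1(b), the singular values of $U/\sqrt n$ lie in $[1/4,7/4]$ with probability $1-o(1)$. With probability $1-o(1)$, all $AT$ vectors $\tilde x$ also have norm at most $5\sqrt d$. On these events, (3) is a valid stationary instance. It is independent of $P$, and the noises of the played arms are independent standard normal variables.

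Let $\Delta=\kappa M/\sqrt J$, which is of order $d^{-\alpha}\log d$. By Gaussian tail bounds, with probability $1-o(1)$ all arms with $s=M$ have mean $\Delta+O(d^{-1/2})$, and all other arms have mean $O(d^{-1/2})$. The average noise on the played arms has variance $1/T\le1/d=o(\Delta^2)$.

Under $\mathbb P_0$, no arm has $s=M$. Every policy therefore earns average reward $o(\Delta)$ with probability $1-o(1)$.

Under $\mathbb P_1$, each round independently contains an arm with $s=M$ with probability at least $1-1/e$. The average optimal mean is therefore at least $(1-1/e-o(1))\Delta$ with probability $1-o(1)$. On each valid instance, Markov's inequality gives $\mathcal R(T)\le\Delta T/10$ with probability $1-O(1/\log d)$. Thresholding the average reward at $\Delta/4$ thus identifies the law.

*Part (ii).* Condition on $P$ and on a value of $Y$ satisfying Lemma 5. Invertible linear changes of variables preserve degree, so we may replace each table entry by $(G\tilde x,r)$. Under $\mathbb P_0$, these entries are independent centered Gaussian vectors with covariance
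$$\Gamma=\begin{pmatrix}Z&\kappa f_1/12\\ \kappa f_1^\top/12&1+\kappa^2\end{pmatrix},$$
which depends only on $Y$. The off-diagonal block is the covariance of $G\tilde x$ with $\kappa\xi_1$. Cauchy–Schwarz and $\kappa\le1/2$ thus give
$$\Gamma\succeq\tfrac12\operatorname{diag}(Z,1)\succeq\operatorname{diag}(dI/8,\ 1/2).\tag{11}$$

Multiply every entry by $\Gamma^{-1/2}$, and note that $\mathsf D\mathbf 1=e_J$. Under either law, given $G$, an entry now has the form $sv+\mathcal N(0,I-vv^\top)$, where
$$v=J^{-1/2}\,\Gamma^{-1/2}\binom{f_J/12}{\kappa},\qquad\|v\|\le1 .$$
Let $v'$ be a conditionally independent copy of $v$ given $Y$, and put $\rho=\langle v,v'\rangle$ and $D=\lfloor d^\gamma\rfloor$. Write $\Gamma^{-1/2}v'=(u_1,u_2)$. By (11), $\|u_1\|\le\sqrt{8/d}$ and $|u_2|\le\sqrt2$. Thus $|\rho|\le|u_1^\top f_J|+2\kappa$, and Lemma 5 gives
$$\rho_0:=\mathbb E\big[|\rho|^D\mid Y\big]^{1/D}=O\big(d^{(\gamma-1)/2}\big).\tag{12}$$

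Let $a_j=\mathbb E_\nu\mathsf H_j$. For one entry $u$ under $\mathbb P_1$ and any vector $t$,
$$\mathbb E\big[e^{t^\top u-\|t\|^2/2}\mid v\big]=\mathbb E_\nu\, e^{s\,t^\top v-(t^\top v)^2/2}=\sum_j\frac{a_j(t^\top v)^j}{\sqrt{j!}} .$$
Comparing coefficients, the orthonormal Hermite polynomial with multi-index $\mathbf i$, $|\mathbf i|=j$, has mean $a_j\sqrt{j!/\mathbf i!}\;v^{\mathbf i}$. The products of these means for $v$ and $v'$, summed over $|\mathbf i|=j$, equal $a_j^2\rho^j$.

Expand $(1+\chi(\rho))^{AT}=\sum_i\pi_i\rho^i$, where all $\pi_i\ge0$. The $AT$ entries are independent given $v$. Hence the squared $\mathbb P_1$-means of all Hermite polynomials of the table with degrees $1,\dots,D$ sum to $\sum_{i=1}^D\pi_i\mathbb E[\rho^i\mid Y]$. These polynomials are orthonormal under $\mathbb P_0$. By Cauchy–Schwarz, every nonconstant $f$ of degree at most $D$ satisfies
$$\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\operatorname{Var}_0f}\le\sum_{i=1}^D\pi_i\rho_0^i\le(1+\chi(\rho_0))^{AT}-1,\tag{13}$$
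with all moments conditional on $(P,Y)$.

Since $\beta>1$, the assumption on $\gamma$ implies $\gamma<4\alpha-1$. By (12), $\rho_0M^2\to0$, so Lemma 4 applies and gives
$$AT\,\chi(\rho_0)\le3A^{1+\beta}\rho_0^k\le d^{\frac k2\left[(1+\beta)(1-2\alpha)+\gamma-1\right]+o(1)}\to0 .$$
The right side of (13) therefore tends to zero. ∎
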